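\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Call-Optimal Multi-Group Learning under Bounded Membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
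\maketitle

\begin{abstract}
When no input lies in more than $k$ groups, multi-group learning is possible
with an empirical risk minimization (ERM) oracle for the hypothesis class
alone. For a class of VC dimension $d$, Okoroafor (2026) reaches excess risk
$\eps$ with $\wtO(d/\eps^2)$ samples and $2k/\eps$ oracle calls. We determine
how far the number of calls can be reduced. For $d\ge C\log^2(k/\eps)$ and
every sample size $n$ from $\wtO(d/\eps^2)$ upward, the optimal number is
\[
 \widetilde\Theta\Bigl(\frac{kd}{n\eps^2}
 +\min\Bigl\{\frac{\sqrt k}{\eps},\ \frac d{\eps^2}\Bigr\}\Bigr).
\]
Samples therefore replace calls at an inverse rate, down to a floor that no
amount of data removes. The lower bound is unconditional and applies to
learners that know the groups and the input distribution. In particular,
separate ERM oracles for groups and hypotheses require exponentially many
samples or calls, which answers a question of Okoroafor. The matching
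algorithm runs in polynomial time and chooses its calls adaptively. This is
necessary: among non-adaptive learners, $2k/\eps$ calls is optimal up to one
logarithm at every sample size.
\end{abstract}

\section{Introduction}

A lender has a program that fits a model of loan default to weighted data.
It wants to serve the applicants of each region, age band and occupation, and
of each combination of these, about as well as a model fitted to them alone.
It could run the program once per group. But each run is expensive, and the
number of groups is exponential in the number of attributes. It therefore
matters whether one run can do the work of many.

This is the problem of multi-group learning \citep{RY21,TH22}. Given groups
$\cG\subseteq\{0,1\}^{\cX}$, hypotheses $\cH\subseteq\{-1,+1\}^{\cX}$ and a
loss $\ell$ with values in $[0,1]$, a learner must use independent examples
$(X,Y)$ to find a possibly randomized predictor $Q$ with
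\begin{equation}\label{eq:goal}
 \E\bigl[g(X)\bigl(\ell(Q(X),Y)-\ell(h(X),Y)\bigr)\bigr]\le\eps
 \qquad\text{for all }g\in\cG,\ h\in\cH .
\end{equation}
The lender's program is a weighted ERM oracle for $\cH$.

\citet{Oko26a} obtains the optimal sample complexity for~\eqref{eq:goal} from
a stronger oracle, which optimizes over a group and a hypothesis together. He
also shows that the oracle for $\cH$ is enough under \emph{bounded
membership}, where each input lies in at most $k$ groups and these can be
listed. That algorithm fits one hypothesis to each of at most $2k/\eps$
frequent groups and combines the results. Since $k=2^a$ for combinations of
$a$ attributes, the calls are its dominant cost. The paper proves no lower
bound on them, and asks whether there is an oracle lower bound for learners
that have only separate oracles for $\cG$ and $\cH$. We study three
questions.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
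\item \emph{Must a sample-optimal learner spend one call on each frequent
 group?}
\item \emph{Can further samples replace calls, and up to what point?}
\item \emph{Does it help to let a call depend on earlier answers?}
\end{enumerate}
A sample-optimal learner can save a factor of about $\min\{\sqrt k,1/\eps\}$,
and no more. Further samples reduce the number of calls in proportion, until
it reaches $\min\{\sqrt k/\eps,d/\eps^2\}$. All of these savings, beyond a
logarithmic factor, require adaptivity.

\subsection{Main results}

The class $\cH$ has VC dimension at most $d\ge1$, and the learner sees it only
through a weighted ERM oracle (Definition~\ref{def:oracle}). Counts of samples
and calls are worst-case counts. As in \citet{Oko26a}, the output may evaluate
stored hypotheses but makes no calls of its own. We write
$\lambda=\log(k/\eps)$. The letters $c$ and $C$ denote small and large
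positive absolute constants, and $\wtO$ hides powers of
$\log(2kd/(\eps\delta))$. No hidden factor depends on $n$.

Our lower bounds apply to a generous model. A \emph{learner for $\cG$} is
designed for one class $\cG$ on a finite set $\cX$, for uniform inputs and for
the zero-one loss. It has unlimited computation, may ask queries of any
length, and receives the full truth table of each answer. It must
achieve~\eqref{eq:goal} with probability at least $2/3$ for every $\cH$ of VC
dimension at most $d$, every oracle for $\cH$, and every labeling of $\cX$.

\begin{theorem}[The tradeoff between samples and calls]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Lower bound.} Let $k\ge1$, $\eps\le c$, $d\ge C\lambda^2$ and
 $n\ge d/\eps^2$. There is a class $\cG$ of membership at most $k$ such that
 every learner for $\cG$ with $n$ samples makes at least
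 \[
  c\Bigl(\frac{kd}{n\eps^2}+\min\Bigl\{\frac{\sqrt k}{\eps\lambda},\
  \frac d{\eps^2\lambda^3}\Bigr\}\Bigr)
 \]
 oracle calls.
\item \emph{Upper bound.} Let $\eps,\delta\in(0,1)$. There is
 $n_{\min}=\wtO(d/\eps^2)$ such that, for every $n\ge n_{\min}$, a
 polynomial-time algorithm uses at most $n$ samples and
 \[
  \wtO\Bigl(\frac{kd}{n\eps^2}+\min\Bigl\{\frac{\sqrt k}{\eps},\
  \frac d{\eps^2}\Bigr\}\Bigr)
 \]
 oracle calls, and achieves~\eqref{eq:goal} with probability at least
 $1-\delta$. This holds for every distribution, every loss, and every $\cG$
 of membership at most $k$ whose memberships can be listed.
\end{enumerate}
\end{theorem}

Part~(b) uses no unlabeled data and no knowledge of the input distribution,
although part~(a) allows both. At $n=n_{\min}$ the two parts give
$\widetilde\Theta(k+\sqrt k/\eps)$ calls. Once also $n\ge k$, the number of
calls is $\wtO(d/\eps^2)$, so its dependence on $k$ is only polylogarithmic.

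A learner is \emph{non-adaptive} if it fixes all its queries after seeing the
sample and before seeing any answer. The algorithm of
\citet[Theorem~1.3(a)]{Oko26a} is non-adaptive, and it is nearly the best such
algorithm.

\begin{theorem}[Non-adaptive learners]\label{thm:nonadaptive}
Let $k,n\ge1$, $\eps\le c$ and $d\ge C\lambda^2$. There is a class $\cG$ of
membership at most $k$ such that every non-adaptive learner for $\cG$ with $n$
samples makes at least $ck/(\eps\lambda)$ oracle calls.
\end{theorem}

A learner that knows $\cG$ can answer ERM queries for $\cG$ itself. The first
term of Theorem~\ref{thm:main}(a) needs only $k$ groups and
$d\ge C\log(2k)$ (Proposition~\ref{prop:few}). Taking $k=2^r$ there gives the
oracle lower bound that \citet{Oko26a} asks about.

\begin{corollary}[Separate oracles]
Let $\eps\le c$. A learner that handles all classes $\cG$ and $\cH$ of VC
dimensions at most $r$ and $Cr$, from $n$ samples and a separate ERM oracle
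for each class, makes at least $c\,2^r\min\{1,r/(n\eps^2)\}$ calls.
\end{corollary}

\subsection{Related work}

\paragraph{Multi-group learning.}
Fitting one hypothesis per group and then aggregating goes back to
\citet{TH22}. It is used in the group-realizable case by \citet{ADHL26} and
under bounded membership by \citet{Oko26a}. Other algorithms optimize over
groups and hypotheses jointly \citep{TH22,GKR22,DHL24}, which costs one call
per group and per step if it is done directly with an oracle for $\cH$.
\citet[Lemma~1.2]{Oko26a} shows that joint optimization can be NP-hard when
each class is easy, and notes that this bounds neither learning nor the number
of calls. The lower bounds of \citet{BDH26} concern samples. To our knowledge,
$2k/\eps$ was the best bound on calls under bounded membership.

\paragraph{Lower bounds with an ERM oracle.}
The closest argument is that of \citet{Oko26b} for multicalibration, where a
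random code keeps the oracle from returning a planted function.
Proposition~\ref{prop:few} follows this plan, with a count of correlated
directions of the kind used for statistical queries \citep{BFJKMR94}. A code
that ignores the labels stops hiding anything when the sample is large. Our
other two constructions therefore use hypotheses that are weakly correlated
with the labels, as in lower bounds for parallel boosting \citep{KL24}.
\citet{HK16} and \citet{AHR26} prove oracle lower bounds for online learning.
Two of our lemmas are forms of known inequalities, due to \citet{MS90} and
\citet{MOS13}, and we include short proofs of both.

\paragraph{Boosting and sample reuse.}
Our algorithm uses the squared-error potential of multiaccuracy boosting
\citep{HKRR18,KGZ19}, and the step against the current sign from agnostic
boosting \citep{KK09,Fel10}. The sample cost of agnostic boosting is studied by
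\citet{GS24} and \citet{CHP26}. We arrange fresh samples on a binary counter,
as in the variance reduction of \citet{AFKT21}. We also keep a holdout sample
until its first positive answer, a standard device in adaptive data analysis
\citep{DFHPRR15}.

\subsection{Technical overview}

\paragraph{The lower bounds.}
Each of $N$ groups has a distribution over hypotheses that are good on it. We
choose one group at random and plant a single draw from its distribution in
$\cH$. The rest of $\cH$ consists of \emph{decoys}. A decoy for a set of $s$
groups follows, at each input, the distribution of a random one of these
groups. If a query gives a high score to $s$ of the $N$ distributions, some
decoy for that set scores as high. A call thus tests at most $s$ groups, and
about $N/s$ calls are needed to meet the planted hypothesis. A large $s$ makes
each decoy less informative, but it lets a call test more groups and it raises
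the VC dimension. Balancing these effects gives the floor.

With few samples, the averaged distribution is close to uniform on the sample,
so uniform decoys suffice. Against non-adaptive learners, the decoys can share
one noisy copy of the labels, so that many answers reveal little more than one
does.

\paragraph{The upper bound.}
We divide the groups into random pools and test a whole pool at once, by
querying a random combination of its groups against the residual of one shared
predictor. The test either clears the pool or improves the predictor. Larger
pools mean fewer pools, weaker improvements and more samples, which matches the
lower bound.

Two obstacles arise from reusing the sample. First, the predictor soon becomes
too complex for uniform convergence. We store it as a sum of logarithmically
many pieces, each with a sample proportional to its squared norm, and halve a
piece whose norm is too large. Second, we cannot afford fresh labels for each
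classifier that the algorithm considers. We bisect on the best value of each
group, and replace a holdout sample only when it settles many groups at once.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Correlations.}
Let $\ip uv=\E[u(X)v(X)]$, with norm $\|\cdot\|$, and let
$\eta(x)=\E[Y\mid X=x]$. We identify a randomized predictor with its mean
$Q:\cX\to[-1,1]$. For the zero-one loss, the left side of~\eqref{eq:goal} is
$\frac12\ip{g(h-Q)}\eta$. Any other loss reduces to this one: replace $Y$ by a
random sign with mean $\ell(-1,Y)-\ell(+1,Y)$. For vectors, $|\theta|$ is the
Euclidean norm and $|\theta|_W=(\theta^\top W\theta)^{1/2}$. We make the usual
measurability assumptions.

\begin{definition}[Oracle]\label{def:oracle}
A \emph{weighted ERM oracle} for $\cH$ maps each finite list of pairs
$(x_i,w_i)\in\cX\times\R$ to a maximizer of $\sum_iw_ih(x_i)$ over $h\in\cH$.
On a finite $\cX$ we write a query as $w\in\R^{\cX}$ and its objective as
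$w\cdot h$.
\end{definition}

\paragraph{Two earlier results.}
Suppose that membership is at most $k$ and can be listed. We use the following
from \citet[Lemma~5.4 and Theorem~1.3(a)]{Oko26a}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item From $\wtO(1/\eps)$ samples one can find at most $2k/\eps$ groups that,
 with probability $1-\delta$, include all groups of probability at least
 $\eps$.
\item For a hypothesis class of VC dimension $d'$, one can
 achieve~\eqref{eq:goal} with probability $1-\delta$ from
 $\wtO((d'+1)/\eps^2)$ samples, in polynomial time and with $2k/\eps$ ERM
 calls for that class.
\end{enumerate}

\paragraph{A self-normalized deviation bound.}
The next lemma does not depend on the dimension of the map $\Phi$. It is
proved in Appendix~\ref{app:deviation}.

\begin{lemma}\label{lem:deviation}
Let $(X_i,Y_i)$, $i\le n$, be independent examples, and let
$\Lambda\ge\log(en)$. Fix a function $b(x,y)$ with $|b|\le1$ and
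$n\E b^2\le1$, and a vector-valued map $\Phi(x)$ with $|\Phi|^2\le\Omega$,
where $\Omega\ge d$. Write $b_i=b(X_i,Y_i)$. With probability at least
$1-2e^{-\Lambda}$, for all $h\in\cH$ and all $\theta$,
\[
 \Bigl|\sum_ib_ih(X_i)\,\theta\cdot\Phi(X_i)-n\E[b\,h\,\theta\cdot\Phi]\Bigr|
 \le C\Lambda\sqrt\Omega\,
 \Bigl(|\theta|^2+\sum_ib_i^2(\theta\cdot\Phi(X_i))^2\Bigr)^{1/2}.
\]
\end{lemma}

\section{Lower bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:nonadaptive} and the two propositions
below. Theorem~\ref{thm:main}(a) follows by using whichever proposition gives
the larger bound. Throughout, $\eps\le c$ and $k,n\ge1$.

\begin{proposition}[Any number of samples]\label{prop:floor}
If $d\ge C\lambda^2$, then for some $\cG$ of membership at most $k$, every
learner for $\cG$ with $n$ samples makes at least
$c\min\{\sqrt k/(\eps\lambda),\,d/(\eps^2\lambda^3)\}$ calls.
\end{proposition}

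\begin{proposition}[Few samples]\label{prop:few}
If $d\ge C\log(2k)$, then for some class $\cG$ of $k$ groups, every learner for
$\cG$ with $n$ samples makes at least $c\min\{k,\,kd/(n\eps^2)\}$ calls.
\end{proposition}

\paragraph{Proof outline.}
Section~\ref{sec:frame} reduces each bound to two tasks: making the decoys
score well on every query, and limiting what they reveal about the labels.
Sections~\ref{sec:floor}--\ref{sec:nonadaptive} give three choices of decoys.

\subsection{A planted hypothesis among decoys}\label{sec:frame}

\paragraph{The groups.}
Let $\cX=[B]\times\{-1,+1\}^k\times[M]$, where $1\le B\le1/(100\eps)$ and $M$ is
chosen last and large. The first coordinate of an input is its \emph{block}.
There are $N=kB\le e^\lambda$ indices $i=(b,j)\in[B]\times[k]$. Let
$\chi_i(x)$ be the $j$-th sign of $x$ if $x$ is in block $b$, and $0$
otherwise. The groups are $g_i=\one\{\chi_i=1\}$. Each has probability
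$1/(2B)$, and the membership is at most $k$.

\paragraph{The random instance.}
The label of $x$ is a random sign $y(x)$, drawn once. An index $I\in[N]$ is
uniform, and the planted hypothesis $h^*$ is drawn given $(y,I)$. There are $J$
types of decoys and $R=\lceil10NJ/\pi\rceil^2$ decoys of each type, for a
parameter $\pi\in(0,1]$. Neither $J$ nor $\pi$ depends on $M$. In all three
constructions:
\begin{itemize}[leftmargin=2em]
\item $I$ is independent of $y$, and the decoys are independent of $(I,h^*)$
 given $y$;
\item given $I$, the tuples formed by $y(x)$, $h^*(x)$ and the decoy values at
 $x$ are independent across $x$.
\end{itemize}
The class $\cH$ consists of the decoys, in a fixed order, followed by $h^*$.
The oracle returns the first maximizer. We have
\begin{equation}\label{eq:vc}
 \mathrm{VC}(\cH)\le\log_2(JR+1)\le C\log(2NJ/\pi).
\end{equation}

Each construction fixes an integer $s\ge1$ and considers a learner that makes
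$q\le N/(100s)$ calls. We may assume that it makes exactly $q$ calls and is
defined on all sequences of answers. We show that it fails with probability
above $1/3$ on the random instance, and hence on some fixed instance. Besides
the real run we consider the \emph{decoy run}, which has the same sample and
coins but omits $h^*$ from the class. If $q=0$, we use no decoys and the runs
coincide. When comparing the runs we may therefore assume $q\ge1$, so that
$s\le N$.

\paragraph{Thresholds.}
Condition on the sample, the learner's coins, and possibly $y$. Let $P_i$ be
the resulting law of $h^*$ given $I=i$, and let $\zeta=1/(100N)$. For a query
$w$, let $t(w)$ be the largest $t$ such that $P_i\{w\cdot h\ge t\}\ge\zeta$ for
at least $s$ indices $i$. Put $A(w)=\{h:w\cdot h\ge t(w)\}$. Fewer than $s$
indices have $P_i\{w\cdot h>t(w)\}\ge\zeta$, so for every fixed $w$,
\begin{equation}\label{eq:threshold}
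 \Pr\{w\cdot h^*>t(w)\}\le s/N+\zeta .
\end{equation}

\begin{lemma}[Hiding]\label{lem:hide}
Suppose that, under this conditioning, the decoys are independent of each other
and of $(I,h^*)$. Suppose also that for every $w$ there is a type whose decoys
lie in $A(w)$ with probability at least $\pi$. Then the two runs coincide with
probability at least $0.97$.
\end{lemma}

\begin{proof}
Fix a sequence of fewer than $q$ positions in the list of decoys, and give the
learner those decoys as answers. Its next query $w$ is independent of all the
other decoys. So no decoy lies in $A(w)$ with probability at most
$e^{-\pi(R-q)}$. There are at most $(JR)^q$ sequences. Since
$\pi(R-q)\ge9N\sqrt R$ and $q\log(JR)\le3N\sqrt R$, with probability at least
$0.99$ every query $w$ of the decoy run has a decoy in $A(w)$. That run is
independent of $(I,h^*)$. By~\eqref{eq:threshold}, $h^*$ exceeds $t(w)$ on one
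of its queries with probability at most $q(s/N+\zeta)\le0.02$. Outside these
two events, adding $h^*$ changes no answer.
\end{proof}

For a fixed list $L$ of $q$ positions, let $\eta_L(x)$ be the conditional mean
of $y(x)$ given the values of those decoys at $x$. Define the numbers
\[
 \beta(L,i)=\E\ip{g_i}{|\eta_L|},\qquad
 \beta^*=\E\bigl[\ip{g_ih^*}{y}\mid I=i\bigr].
\]
The second will not depend on $i$.

\begin{lemma}[What the decoys reveal]\label{lem:reveal}
Let $M$ be large enough, and let $L$ be the list returned in the decoy run.
Outside an event of probability $0.01$, the output of that run
violates~\eqref{eq:goal} for $(g_I,h^*)$ whenever $\beta^*-\beta(L,I)\ge4\eps$.
\end{lemma}

\begin{proof}
Fix $L$ and $i$, and let $Q$ be the output when the answers are the decoys in
$L$. Given these decoys, the sample and the coins, $Q$ is fixed, and the labels
outside the sample are independent with means $\eta_L(x)$. By Hoeffding's
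inequality, $\ip{g_iQ}y\le\ip{g_i}{|\eta_L|}+\eps/3$ with probability tending
to $1$ as $M\to\infty$, uniformly over learners. The quantities
$\ip{g_i}{|\eta_L|}$ and, given $I$, $\ip{g_Ih^*}y$ are averages of $|\cX|$
independent bounded terms. They too are within $\eps/3$ of their means with
probability tending to $1$. The number of pairs $(L,i)$ does not depend on $M$,
so a union bound covers the realized pair. It gives
$\ip{g_I(h^*-Q)}y\ge3\eps$, an excess risk of at least $3\eps/2$.
\end{proof}

\subsection{Any number of samples}\label{sec:floor}

Let $S$ be a set of $s$ indices whose laws $P_i$ are product distributions on
$\{-1,+1\}^{\cX}$. Write $P_S$ for the product distribution whose mean is the
average of their means.

\begin{lemma}[Averaging preserves scores]\label{lem:swap}
If $A=\{h:w\cdot h\ge t\}$ has $P_i(A)\ge\zeta$ for all $i\in S$, then
$P_S(A)\ge\zeta^s/s$.
\end{lemma}

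\begin{proof}
Draw $h_i\sim P_i$ independently for $i\in S$. At each input, permute the $s$
values by an independent uniform permutation. This gives $s$ functions, each
with law $P_S$, whose sum is $\sum_ih_i$. With probability at least $\zeta^s$
all the $h_i$ lie in $A$, and then so does one of the new functions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
\emph{Parameters.} Let $\sigma=\min\{\eps\lambda\sqrt k,\,d/\lambda\}$, which
lies in $[\eps\lambda,d/\lambda]$, and let $C_1$ be a large constant. Choose
integers $s\in[100\lambda,\,d/(C_1\lambda)]$ and $B\in[1,1/(100\eps)]$ with
$s/B$ within a constant factor of $\sigma$. To see that they exist, start from
the smallest $s$ and the largest $B$, decrease $B$ to $1$, and then increase
$s$. Each step at most doubles the ratio. If $q$ is below the claimed bound,
then $q\le ck/\sigma$ and $q\le c\sigma/(\eps\lambda)^2$. Hence, for any
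prescribed constant $c_1>0$ and small enough $c$,
\begin{equation}\label{eq:q}
 q\le\frac N{100s},\qquad q\le\frac{c_1s}{B\eps^2\lambda^2}.
\end{equation}

\emph{Construction.} Let $y(x)=-1$ with probability $1/4$, and put
$a=24\eps B\le1/4$. Given $y$, let $P_i$ be the product distribution with
\[
 P_i\{h(x)=-1\}=\frac{1-g_i(x)}2+a\,\chi_i(x)\,\one\{y(x)=-1\}.
\]
On $g_i$, such a hypothesis is the constant $+1$ with a fraction $a$ of its
errors corrected. Thus $\beta^*=(1+a)/(4B)=1/(4B)+6\eps$. The types are the
sets $S$ of $s$ indices, and decoys of type $S$ are independent draws from
$P_S$. We condition on $y$. By Lemma~\ref{lem:swap}, Lemma~\ref{lem:hide}
applies with $\pi=\zeta^s/s$. Since $J\le N^s$, \eqref{eq:vc} gives
$\mathrm{VC}(\cH)\le Cs\lambda\le d$.

\emph{The decoys rarely change the best guess.} Fix a list $L$, and let
$S_1,S_2,\ldots$ be the types of its at most $q$ distinct entries. Let
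$s_{t,b}$ count the indices of $S_t$ in block $b$. Call $b$ \emph{quiet} if
$\sum_ts_{t,b}\le10qs/B$. At least nine tenths of the blocks are quiet.

Let $x$ be uniform in a quiet block $b$. Then $Z_t=\sum_{i\in S_t}\chi_i(x)$ is
a sum of $s_{t,b}$ independent uniform signs. Except with probability
$2qe^{-3\lambda}\le\eps/2$, we have $Z_t^2\le6\lambda s_{t,b}$, and so
$|Z_t|\le s/4$, for all $t$. Fix such an $x$. Given $y(x)$, the decoy values at
$x$ are independent, and the $t$-th equals $-1$ with probability
\[
 \frac12-\frac{s_{t,b}+Z_t}{4s}+\frac{aZ_t}s\,\one\{y(x)=-1\}
 \ \in\ \Bigl[\frac18,\frac78\Bigr].
\]
Put $\delta_t=a|Z_t|/s$. The log-likelihood ratio of this value, for $y(x)=-1$
against $y(x)=+1$, is at most $8\delta_t$ in absolute value. Its mean is at
most $10\delta_t^2$ under either label. By~\eqref{eq:q} with $c_1$ small,
\[
 \sum_t\delta_t^2\le\frac{60a^2\lambda q}{sB}\le\frac1{256\lambda}.
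\]
We have $\eta_L(x)<0$ only if the sum of the log-likelihood ratios exceeds
$\log3$, and hence exceeds its mean by $1$. By Hoeffding's inequality this has
probability at most $e^{-2\lambda}\le\eps/2$.

So $\eta_L(x)<0$ with probability at most $\eps$ in a quiet block. Since
$|\eta_L|\le\eta_L+2\cdot\one\{\eta_L<0\}$ and $\E\eta_L(x)=1/2$, every index
$i$ in a quiet block has $\beta(L,i)\le1/(4B)+2\eps=\beta^*-4\eps$. The decoy
run is independent of $I$, so the block of $I$ is quiet with probability at
least $0.9$. By Lemmas~\ref{lem:hide} and~\ref{lem:reveal}, the learner fails
with probability at least $0.86$.
\end{proof}

\subsection{Few samples}\label{sec:few}

Here $s$ may be much larger than $d$, and Lemma~\ref{lem:swap} is too costly.
We replace it by the following lemma, proved in Appendix~\ref{app:lower}.
Part~(b) is a form of the lower bound of \citet{MS90} for Rademacher sums.

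\begin{lemma}\label{lem:tilt}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $P$ is a product distribution on $\{-1,+1\}^{\cX}$ and $P(A)\ge\zeta$,
 then $|\E_P[h\mid A]-\E_Ph|^2\le2\log(1/\zeta)$.
\item If $h$ is uniform and $\nu\in[-1,1]^{\cX}$, then
 $\Pr\{w\cdot h\ge w\cdot\nu\}\ge e^{-4|\nu|^2}/144$ for every $w$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Take $B=1$, so that $N=k$, and $s=\lceil C_1n\eps^2/d\rceil$ for a large
constant $C_1$. It suffices to rule out $q\le k/(100s)$. The labels are uniform
signs. Given $y$ and $I=i$, the values $h^*(x)$ are independent with means
$8\eps\chi_i(x)y(x)$, so $\beta^*=4\eps$. There is one type of decoy, uniform
and independent of everything else. Hence $\beta(L,i)=0$.

Condition on the sample and the coins only. Then $P_i$ is a product
distribution whose mean $\mu_i$ equals $8\eps\chi_iy$ on the sampled inputs and
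$0$ elsewhere. The signs $\chi_i(X_t)$, for $i\le k$ and $t\le n$, are
independent and uniform. For a set $S$ of $s$ indices, the variables
$\xi_t=s^{-1/2}\sum_{i\in S}\chi_i(X_t)$ are thus independent and satisfy
$\E e^{\xi_t^2/4}\le\sqrt2$. By Markov's inequality and a union bound over at
most $k^s$ sets, with probability at least $0.99$ over the sample, every $S$ has
\[
 \Bigl|\frac1s\sum_{i\in S}\mu_i\Bigr|^2\le\frac{64\eps^2}s\sum_t\xi_t^2
 \le C\eps^2\Bigl(\frac ns+\log(2k)\Bigr).
\]
Fix such a sample and a query $w$. Let $S$ consist of $s$ indices with
$P_i(A(w))\ge\zeta$, and let $\nu$ be the average over $S$ of
$\E_{P_i}[h\mid A(w)]$. Then $w\cdot\nu\ge t(w)$. By Lemma~\ref{lem:tilt}(a),
$|\nu|^2\le D:=C(d/C_1+\log(2k))$. By Lemma~\ref{lem:tilt}(b),
Lemma~\ref{lem:hide} applies with $\pi=e^{-4D}/144$. For $C_1$ large
and $d\ge C\log(2k)$, \eqref{eq:vc} gives $\mathrm{VC}(\cH)\le d$. With
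Lemma~\ref{lem:reveal}, the learner fails with probability at least $0.95$.
\end{proof}

\subsection{Non-adaptive learners}\label{sec:nonadaptive}

We now let all decoys share one noisy copy of the labels. To show that they
still score well, we use a reverse hypercontractive inequality of the kind in
\citet{MOS13}. It is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:reverse}
Let $(v(x),h(x))$, $x\in\cX$, be independent pairs of signs, each taking each of
its four values with probability at least $1/16$. For all sets $E$ and $A$,
\[
 \Pr\{v\in E,\ h\in A\}\ge\bigl(\Pr\{v\in E\}\Pr\{h\in A\}\bigr)^{32}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Take $B=\lfloor1/(100\eps)\rfloor$ and $s=\lceil100\lambda\rceil$. It suffices
to rule out $q\le N/(100s)$. The labels are uniform. Given $y$, let $P_i$ be
the product distribution with mean $\chi_iy/2$, so $\beta^*=1/(4B)$. Draw
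independent signs $v(x)$ with means $y(x)/4$. The types are the sets $S$ of $s$
indices. Put $\chi_S=\frac1s\sum_{i\in S}\chi_i$. Given $(y,v)$, all decoy
values are independent, and a decoy of type $S$ has mean
\[
 2\chi_S(x)v(x)\ \text{ if }|\chi_S(x)|\le1/4,\qquad
 \chi_S(x)y(x)/2\ \text{ otherwise}.
\]
Given $y$ alone, this decoy has law $P_S$, and together with $v$ it satisfies
the assumption of Lemma~\ref{lem:reverse}. Let $\pi=(\zeta^{s+1}/s)^{32}$.
By~\eqref{eq:vc}, $\mathrm{VC}(\cH)\le C\lambda^2\le d$.

\emph{Hiding.} Condition on $y$, the sample and the coins, which fixes all the
queries. For a query $w$, Lemma~\ref{lem:swap} gives a type $S$ with
$P_S(A(w))\ge\zeta^s/s$. Let $E$ be the set of $v$ given which a decoy of this
type lies in $A(w)$ with probability less than $\pi$. If
$\Pr\{v\in E\}\ge\zeta$, then Lemma~\ref{lem:reverse} gives
$\Pr\{v\in E,h\in A(w)\}\ge\pi$, contradicting the definition of $E$. So
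no decoy lies in $A(w)$ with probability at most $\zeta+e^{-\pi R}\le2\zeta$.
By~\eqref{eq:threshold}, the two runs differ with probability at most
$q(s/N+3\zeta)\le0.02$.

\emph{Information.} Fix a list $L$. By Hoeffding's inequality, all but a
fraction $2qe^{-s/32}\le\eps$ of the inputs have $|\chi_S(x)|\le1/4$ for every
type $S$ in $L$. At these inputs the listed decoys depend on $y(x)$ only
through $v(x)$, so $|\eta_L(x)|\le1/4$. Thus
$\beta(L,i)\le1/(8B)+\eps\le\beta^*-4\eps$ for all $i$. By
Lemma~\ref{lem:reveal}, the learner fails with probability at least $0.97$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

This section proves Theorem~\ref{thm:main}(b). The algorithm has one parameter
$m$, which is roughly the total probability of the groups in a pool.

\begin{algorithm}[t]
\caption{$\textsc{PooledGroups}(m,\eps,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State find the frequent groups, store one ERM hypothesis for each large group,
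 and pool the others (Section~\ref{sec:pools})
\State set $p=0$ (Section~\ref{sec:stack}), and store the constant classifier
 $+1$
\State give each pooled group $g$ the interval $[t_g^-,t_g^+]=[-1,1]$
\For{$\lceil\log_2(2/\alpha)\rceil$ stages}
 \State run \textsc{Decide} (Algorithm~\ref{alg:decide}) with the midpoints
  $t_g$, keeping $p$ from the previous stage
 \State set $t_g^-=t_g$ if $g$ was accepted, and $t_g^+=t_g$ if it was rejected
\EndFor
\State \Return the output of (F2) with accuracy $\eps/2$ for the class of
 stored classifiers, doing ERM over this class by exhaustive search
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Pooling]\label{thm:pool}
For every $m\in[\eps,k]$, Algorithm~\ref{alg:main} achieves~\eqref{eq:goal} with
probability at least $1-\delta$. It uses $\wtO(\max\{m,1\}\,d/\eps^2)$ samples
and $\wtO(k/m+\min\{m,d\}/\eps^2)$ oracle calls. Its running time is polynomial
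in $k$, $d$, $1/\eps$ and $\log(1/\delta)$, counting each listing, evaluation
and call as one step.
\end{theorem}

\paragraph{Parameters.}
Let $\Lambda=\lceil C_0\log(2kd/(\eps\delta))\rceil$, and put
\[
 \alpha=\frac\eps{24},\quad K=\Bigl\lceil\frac km\Bigr\rceil,\quad
 \omega=\Lambda^2\max\{m,1\},\quad V=2\Lambda^4\min\{m,d\},\quad
 T=\Bigl\lceil\frac V{\alpha^2}\Bigr\rceil .
\]
Let $n_0$ be the least multiple of $T$ with $n_0\ge\Lambda^9d\omega/\alpha^2$.

The algorithm stops if it exceeds one of the counts proved below. The analysis
then involves $\mathrm{poly}(k,d,1/\eps,\Lambda)$ events, each failing with
probability $O(e^{-\Lambda})$. We choose $C_0$ last, so large that these
probabilities sum to at most $\delta/2$, that $\Lambda$ exceeds the logarithm
of every count and sample size by at least $1$, and that $\Lambda$ exceeds any
absolute constant we need. The lemmas of this section hold outside these
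failure events. We run (F1) and (F2) with confidence parameter $\delta/4$.

\begin{definition}[Cut]
A \emph{cut} for a function $p:\cX\to\R$ is a function $\varphi$ with
\[
 \ip\varphi{\eta-p}\ge\alpha,\qquad\|\varphi\|^2\le V,\qquad
 \|\varphi\|_\infty^2\le\Lambda^4d\omega .
\]
\end{definition}

\paragraph{Proof outline.}
Section~\ref{sec:stack} maintains a function $p$ that can absorb at most $T$
cuts, together with an accurate estimate of $\eta-p$.
Section~\ref{sec:audit} uses $O(\Lambda)$ calls either to find a cut or to
certify that $p$ accounts for all correlations with $\cH$ on one pool.
Section~\ref{sec:decide} shows that $\wtO(K)$ such certificates suffice to find
a good classifier for every group. The number of calls is therefore
$\wtO(K+T)$.

\subsection{Forming the pools}\label{sec:pools}

Retain at most $2k/\eps$ groups by (F1). On a fresh sample of size
$\lceil8\Lambda/\eps\rceil$, call a retained group \emph{large} if its frequency
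is at least $m$. The frequencies sum to at most $k$, so at most $k/m$ groups
are large. For each of them, one call on a common sample of size
$\wtO(d/\eps^2)$ gives a hypothesis whose excess risk on that group is at most
$\eps/2$, by uniform convergence.

By the Chernoff bound, every other retained group has probability at most $2m$.
Assign these groups independently and uniformly to $K$ pools. The total
probability of the groups in a pool is a sum of independent terms in $[0,2m]$
with mean at most $m$. By the Chernoff bound it is at most $\Lambda^2m$.

Call $x$ \emph{crowded} if more than $\omega$ groups of one pool contain it.
For a fixed $x$ and a fixed pool, this number is binomial with mean at most
$m$. Hence $x$ is crowded with probability at most $K2^{-\omega}$. By Markov's
inequality, the set of crowded inputs has probability at most $\alpha$. Until
the proof of Theorem~\ref{thm:pool}, we delete the crowded inputs from all
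pooled groups. The vector $\Phi(x)=(g(x))_{g\in\text{pool}}$ of each pool then
satisfies
\begin{equation}\label{eq:pool}
 |\Phi(x)|^2\le\omega\ \text{ for all }x,\qquad\E|\Phi(X)|^2\le\Lambda^2m .
\end{equation}

\subsection{Maintaining the predictor}\label{sec:stack}

The function $p$ is the sum of a stack of functions, called \emph{segments}.
Each segment has a \emph{length} $l$, which is a power of two. Let
$n_l=4ln_0/T$. To \emph{push} a cut $\varphi$, do the following.
\begin{enumerate}[leftmargin=2em]
\item Put $\varphi/(\alpha T)$ on the stack as a segment of length $1$.
\item While the top two segments have the same length $l/2$, replace them by
 their sum $\Delta$, with length $l$. Estimate $\|\Delta\|^2$ from $n_l$ fresh
 inputs. If the estimate exceeds $3l/T$, replace $\Delta$ by $\Delta/2$.
\item Attach $n_l$ fresh inputs to the top segment, where $l$ is its length.
\end{enumerate}

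\begin{lemma}[Segments]\label{lem:stack}
Let $\Delta$ be a segment of length $l$, and let $p'$ be the sum of the segments
below it. Then
\[
 \|\eta-p'\|^2-\|\eta-p'-\Delta\|^2\ge\frac lT,\qquad
 \|\Delta\|^2\le\frac{4l}T,\qquad
 \|\Delta\|_\infty^2\le\frac{l^2n_0}{\Lambda^5T^2}.
\]
Consequently $\|\eta-p\|\le1$, at most $T$ cuts are ever pushed, and the pushes
use $O(\Lambda n_0)$ samples.
\end{lemma}

\begin{proof}
Write $G(\Delta)=2\ip\Delta{\eta-p'}-\|\Delta\|^2$ for the first quantity. For
$l=1$, the definition of a cut gives $\|\Delta\|^2\le1/T$,
$G(\Delta)\ge2/T-1/T$, and the uniform bound.

The sum $\Delta$ of two segments of length $l/2$ has $G(\Delta)\ge l/T$ by
telescoping. By the triangle inequality it satisfies the uniform bound and
$\|\Delta\|^2\le8l/T$. Bernstein's inequality then shows that the estimate of
$\|\Delta\|^2$ is within $l/T$, except with probability $2e^{-c\Lambda^5}$. If
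$\Delta$ is kept, then $\|\Delta\|^2\le4l/T$. If it is halved, then
$\|\Delta\|^2\ge2l/T$, so
\[
 G(\Delta/2)=\tfrac12G(\Delta)+\tfrac14\|\Delta\|^2\ge l/T,\qquad
 \|\Delta/2\|^2\le2l/T .
\]
Summing over the stack after $j$ pushes gives $\|\eta-p\|^2\le1-j/T$, so
$j\le T$. At most $T/l$ segments of length $l$ are ever formed, and each uses
at most $2n_l$ inputs.
\end{proof}

Draw a \emph{base sample} of $n_0$ labeled examples once, and give each input
in it the weight $Y_i/n_0$. Give each input $x_i$ attached to a current segment
$\Delta$ of length $l$ the weight $-\Delta(x_i)/n_l$. Call the resulting list
$(x_i,w_i)$. For a pool with vector $\Phi$, let
\[
 W=\mathrm{Id}+n_0\sum_iw_i^2\,\Phi(x_i)\Phi(x_i)^\top,\qquad
 v_h=\sum_iw_ih(x_i)\Phi(x_i),\qquad
 \tau=\frac\alpha{\Lambda^2\sqrt d}.
\]

\begin{lemma}[Estimates]\label{lem:estimates}
Fix in advance a family of polynomially many functions $u$ with
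$u^2\le\Lambda^2\omega$, including the pooled groups. At all times, and for all
$h\in\cH$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|\sum_iw_iu(x_i)h(x_i)-\ip{uh}{\eta-p}|\le\alpha$ for every $u$ in the
 family;
\item for each pooled $g$, the attached inputs give an estimate of
 $\ip g{|p|}$ with error at most $\alpha$;
\item if $m>d$, then for every pool, every $g$ in it, and every $\theta$,
 \[
  |\theta\cdot v_h-\ip{h\,\theta\cdot\Phi}{\eta-p}|\le\tau|\theta|_W,\qquad
  \|\theta\cdot\Phi\|^2\le2|\theta|_W^2,\qquad W_{gg}\le C\Lambda^2 .
 \]
\end{enumerate}
\end{lemma}

\paragraph{Proof outline.}
Each segment is fixed before its inputs are drawn, and its squared norm is at
most $n_l/n_0$. It therefore contributes no more variance than the base sample
does, and Lemma~\ref{lem:deviation} applies to it. Appendix~\ref{app:upper}
gives the full proof.

\subsection{Auditing a pool}\label{sec:audit}

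\begin{lemma}[Audit]\label{lem:audit}
With $O(\Lambda)$ oracle calls and no new samples, one can \emph{audit} a pool.
The audit either returns a cut or \emph{passes}. If it passes, then
$\ip{gh}{\eta-p}\le4\alpha$ for all $g$ in the pool and all $h\in\cH$.
\end{lemma}

\begin{proof}
The audit makes $10\Lambda$ independent trials and passes if none returns a
function. We show that any returned function is a cut. We also show that if
$\ip{gh_0}{\eta-p}>4\alpha$ for some $g$ in the pool and $h_0\in\cH$, then each
trial returns a function with probability at least $1/10$.

\emph{The case $m\le d$.} Draw a uniform sign vector $\xi$, and let $u(x)$ be
$\xi\cdot\Phi(x)$ clipped to $[-\Lambda|\Phi(x)|,\Lambda|\Phi(x)|]$. We may
regard the signs for all trials and all pools as drawn in advance and revealed
when used, so Lemma~\ref{lem:estimates}(a) covers $u$. Two calls, with weights
$\pm w_iu(x_i)$, find an $h$ that maximizes $|\sum_iw_iu(x_i)h(x_i)|$. If the
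maximum is at least $2\alpha$, return $\pm uh$ with the sign of the sum. This
is a cut by Lemma~\ref{lem:estimates}(a) and~\eqref{eq:pool}.

Suppose that $(g,h_0)$ exists. Flipping $\xi_g$ changes
$\ip{h_0\,\xi\cdot\Phi}{\eta-p}$ by more than $8\alpha$, so its absolute value
exceeds $4\alpha$ with probability at least $1/2$. By Hoeffding's inequality,
$\E_\xi\|u-\xi\cdot\Phi\|^2\le2\omega^2e^{-\Lambda^2/2}\le\alpha^2/4$. Hence
$\|u-\xi\cdot\Phi\|\le\alpha$ with probability at least $3/4$. When both events
occur, $|\ip{uh_0}{\eta-p}|\ge3\alpha$ because $\|\eta-p\|\le1$, and the trial
returns a function.

\emph{The case $m>d$.} Draw $\gamma\sim N(0,W^{-1})$. One call, with weights
$w_i\,\gamma\cdot\Phi(x_i)$, finds an $h$ that maximizes $\gamma\cdot v_h$. If
$|v_h|_{W^{-1}}\ge2\tau$, put $\theta=W^{-1}v_h/|v_h|_{W^{-1}}$ and return
$(\alpha/\tau)\,h\,\theta\cdot\Phi$. We have $|\theta|\le|\theta|_W=1$ and
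$\theta\cdot v_h\ge2\tau$. So this is a cut by Lemma~\ref{lem:estimates}(c)
and~\eqref{eq:pool}.

Suppose that $(g,h_0)$ exists. Coordinate $g$ of $v_{h_0}$ is at least
$3\alpha$, so
$|v_{h_0}|_{W^{-1}}\ge3\alpha/\sqrt{W_{gg}}\ge\alpha/(C\Lambda)$. Each
$\gamma\cdot v_{h'}$ is a centered Gaussian with standard deviation
$|v_{h'}|_{W^{-1}}$. Thus $\gamma\cdot v_{h_0}\ge\alpha/(C\Lambda)$ with
probability at least $0.15$. By the Sauer--Shelah lemma there are at most
$e^{d\Lambda}$ distinct vectors $v_{h'}$. With probability at least $0.95$, all
of them satisfy $\gamma\cdot v_{h'}\le2\sqrt{d\Lambda}\,|v_{h'}|_{W^{-1}}$. When
both events occur, the maximizer has
$|v_h|_{W^{-1}}\ge\alpha/(C\Lambda^{3/2}\sqrt d)\ge2\tau$.
\end{proof}

\subsection{From audits to classifiers}\label{sec:decide}

A passed audit bounds the best correlation on $g$ by $\ip g{|p|}+4\alpha$. The
classifier $\sgn p$, with $\sgn0=+1$, either comes close to this value or
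provides a cut. To tell which with few labels, we use the \emph{scales}
$a\in\{\alpha,2\alpha,4\alpha,\ldots\}\cap(0,1]$. There are at most $\Lambda$
of them.

\begin{algorithm}[t]
\caption{\textsc{Decide}: one stage, with a level $t_g\in[-1,1]$ for each
 pooled group}\label{alg:decide}
\begin{algorithmic}[1]
\State let $A$ be the set of pooled groups; for each scale $a$, draw a holdout
 of $\lceil2\Lambda/a^2\rceil$ examples
\While{$A\ne\emptyset$}
 \State let $f=\sgn p$
 \State let $A_a$ be the set of $g\in A$ for which holdout $a$ estimates
  $\ip{gf}\eta$ to be at least $t_g+a$
 \State let $A'$ be the set of $g\in A$ whose estimate of $\ip g{|p|}$ is at
  least $t_g+15\alpha$
 \If{some scale $a$ has $|A_a|\ge\alpha|A|/(a\Lambda)$}
  \State for the smallest such $a$: store $f$, \emph{accept} $A_a$, remove it
   from $A$, and redraw holdout $a$
 \ElsIf{$|A'|\ge|A|/2$}
  \State push $-f\cdot|A'|^{-1}\sum_{g\in A'}g$
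 \Else
  \State audit a pool that contains the most groups of $A\setminus A'$
  \State if it returns a cut, push it; otherwise \emph{reject} these groups and
   remove them from $A$
 \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One stage]\label{lem:decide}
Every function that Algorithm~\ref{alg:decide} pushes is a cut. An accepted
group has a stored $f$ with $\ip{gf}\eta\ge t_g$. A rejected group has
$\ip{gh}\eta\le t_g+20\alpha$ for all $h\in\cH$. A stage has $O(K\Lambda)$
passed audits and uses $\wtO(1/\alpha^2)$ holdout examples.
\end{lemma}

\begin{proof}
\emph{Counts.} An acceptance at scale $a$ removes at least a fraction
$\alpha/(a\Lambda)$ of $A$, so it occurs $O(a\Lambda^2/\alpha)$ times. That
scale therefore uses $O(\Lambda^3/(a\alpha))=O(\Lambda^3/\alpha^2)$ examples. A
passed audit removes at least a fraction $1/(2K)$ of $A$, so it occurs
$O(K\Lambda)$ times. Every other iteration makes a push.

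\emph{The holdouts are accurate.} Consider one holdout of scale $a$, from the
time it is drawn. Compare the real run with a run that ignores this scale from
then on and shares all other randomness. The second run is independent of the
holdout. By Hoeffding's inequality and a union bound, the holdout estimates
$\ip{gf}\eta$ to within $a$ for all of its polynomially many pairs $(g,f)$. The
two runs have the same classifiers up to and including the first iteration that
accepts at scale $a$, and the holdout is then discarded. So all estimates in
the real run are within $a$. This proves the claim about accepted groups.

\emph{The push in the second branch is a cut.} Let $e_g=\ip{gf}\eta-t_g\le2$.
Every $g\in A$ with $e_g\ge2a$ is in $A_a$, and every value $e_g\ge2\alpha$ lies
in $[2a,4a)$ for some scale $a$. Since no scale accepted,
\[
 \frac1{|A|}\sum_{g\in A}\max\{e_g,0\}
 \le2\alpha+\sum_a4a\cdot\frac\alpha{a\Lambda}\le6\alpha .
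\]
The average of $e_g$ over $A'$ is thus at most $12\alpha$. By
Lemma~\ref{lem:estimates}(b), the pushed function $\varphi$ has
\[
 \ip\varphi{\eta-p}=\frac1{|A'|}\sum_{g\in A'}\bigl(\ip g{|p|}-t_g-e_g\bigr)
 \ge14\alpha-12\alpha\ge\alpha .
\]
Also $|\varphi|\le1$ and $\|\varphi\|^2\le\min\{1,2m\}\le V$.

\emph{Rejections.} A rejected group is not in $A'$, so
$\ip g{|p|}\le t_g+16\alpha$. Its pool passed the audit, so
$\ip{gh}\eta\le\ip{gh}p+4\alpha\le t_g+20\alpha$ for all $h\in\cH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
By Lemma~\ref{lem:decide}, each pooled group keeps two properties through the
stages. Some stored $f$ has $\ip{gf}\eta\ge t_g^-$, and every $h\in\cH$ has
$\ip{gh}\eta\le t_g^++20\alpha$. At the end $t_g^+-t_g^-\le\alpha$. Restoring
the crowded inputs changes each correlation by at most $\alpha$. So some stored
classifier has excess risk at most $23\alpha/2\le\eps/2$ on $g$, as is also
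true for the large groups. The last step of Algorithm~\ref{alg:main} loses a
further $\eps/2$. A group that was not retained has probability below $\eps$
and satisfies~\eqref{eq:goal} trivially.

There are polynomially many stored classifiers, so the last step uses
$\wtO(1/\eps^2)$ samples, and it makes no calls to the oracle for $\cH$. The
other steps use $\wtO(n_0)$ samples. Over all stages, at most $T$ audits return
a cut and $\wtO(K)$ pass. Together with the large groups, this gives
$\wtO(K+T)$ calls. All functions in the algorithm are computed by one circuit of
polynomial size from the retained groups and the returned hypotheses, which
gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The sample bound of Theorem~\ref{thm:pool} is at most $n_{\min}\max\{m,1\}$ for
some $n_{\min}=\wtO(d/\eps^2)$ that does not depend on $m$. Let
$m_0=n/n_{\min}\ge1$, so that $k/m_0=\wtO(kd/(n\eps^2))$. If
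$\eps\sqrt k\le d$, take $m=\min\{m_0,\eps\sqrt k\}$, which gives
$\wtO(k/m_0+\sqrt k/\eps)$ calls. Otherwise take $m=\min\{m_0,k\}$, which gives
$\wtO(k/m_0+d/\eps^2)$ calls.
\end{proof}

\section{Discussion}

Under bounded membership, one ERM call can test many groups at once, and three
things limit the gain. A test of more groups needs more samples, which gives
the term $kd/(n\eps^2)$. A successful test of more groups teaches the learner
less, which gives $\sqrt k/\eps$. The VC dimension bounds how little it can
teach, which gives $d/\eps^2$. The decoys and the pools meet at each of these
limits.

Our bounds leave polylogarithmic gaps, and we have not tried to reduce the
powers of $\Lambda$. They also leave three further questions. How many rounds
of adaptivity are needed to move from Theorem~\ref{thm:nonadaptive} to
Theorem~\ref{thm:main}(b)? What is the tradeoff for a particular structured
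class, such as all conjunctions of attributes, where our worst-case lower bound
need not apply? How does the tradeoff change if the predictor may call the
oracle after it sees a test input?

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
(a) Let $\mu=\E_Ph$ and $z=\E_P[h\mid A]-\mu$. By Jensen's inequality and
Hoeffding's lemma,
$e^{|z|^2}\le\E_P[e^{z\cdot(h-\mu)}\mid A]\le e^{|z|^2/2}/\zeta$.

(b) At most $4|\nu|^2$ coordinates have $|\nu_x|>1/2$. With probability at
least $2^{-4|\nu|^2}$, all of them have $h(x)=\sgn w_x$ and hence
$w_xh(x)\ge w_x\nu_x$. On the remaining coordinates, let $U$ be uniform, let
$P$ be the product distribution with mean $\nu$, and let
$Z=\sum_xw_x(h(x)-\nu_x)$. A sign with mean in $[-1/2,1/2]$ has kurtosis at
most $7/3$, so $\E_PZ^4\le3(\E_PZ^2)^2$. H\"older's inequality gives
$\E_P\max\{Z,0\}=\frac12\E_P|Z|\ge(\E_PZ^2/12)^{1/2}$. By the Cauchy--Schwarz
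inequality, $P\{Z\ge0\}\ge1/12$. A second application gives
\[
 \frac1{144}\le U\{Z\ge0\}\,\E_U\Bigl(\frac{dP}{dU}\Bigr)^2
 =U\{Z\ge0\}\prod_x(1+\nu_x^2)\le U\{Z\ge0\}\,e^{|\nu|^2}.
\]
The two sets of coordinates are independent, and $1+4\log2\le4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Let $P$ be the joint law, and assume that both events have positive
probability. We build a coupling $P'$ of the law of $v$ given $E$ and the law
of $h$ given $A$, one coordinate at a time. Given the earlier coordinates, each
of these two laws prescribes a distribution for its next sign. Let
$\delta_1,\delta_2$ be the total variation distances of these distributions
from the unconditioned marginals, and let $D_1,D_2$ be the corresponding
relative entropies.

Draw the next pair from its law under $P$. Then change the two signs, with
probabilities $\delta_1$ and $\delta_2$, so that they have the prescribed
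distributions. The law of the pair moves by at most $\delta_1+\delta_2$ in total
variation. Its relative entropy from the law under $P$ is at most its
$\chi^2$-divergence, which is at most
\[
 16\cdot2(\delta_1+\delta_2)^2\le64(\delta_1^2+\delta_2^2)\le32(D_1+D_2)
\]
by Pinsker's inequality. The chain rule now gives
\[
 \mathrm{KL}(P'\|P)\le32\Bigl(\log\frac1{\Pr\{v\in E\}}
 +\log\frac1{\Pr\{h\in A\}}\Bigr).
\]
Since $P'$ is supported on $E\times A$, the left side is at least
$\log(1/P(E\times A))$.
\end{proof}

\section{Proof for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
The weighted list has at most $\Lambda$ parts: the base sample and one part per
segment. On each part $\sqrt{n_0}\,w_i=b(x_i,y_i)$, where $b=y/\sqrt{n_0}$ for
the base sample and $b=-\sqrt{n_0}\,\Delta/n_l$ for a segment. The function $b$
is fixed before the part is drawn. For a segment, Lemma~\ref{lem:stack} gives
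\[
 n_l\E b^2=\frac{n_0\|\Delta\|^2}{n_l}\le1,\qquad b^2\le\frac1{16\Lambda^5}.
\]
So every part meets the assumptions of Lemma~\ref{lem:deviation}. The Chernoff
bound gives $\sum_ib_i^2\le C\Lambda$ on each part. Hence
$n_0\sum_iw_i^2\le C\Lambda^2$ for the whole list, and $W_{gg}\le C\Lambda^2$.

(a) Apply Lemma~\ref{lem:deviation} to each part, with the scalar map
$u/(\Lambda\sqrt\omega)$, $\theta=1$ and $\Omega=d$. After rescaling, the
expectations add up to $\ip{uh}{\eta-p}$. The errors add up to at most
$C\Lambda^4\sqrt{d\omega/n_0}\le\alpha$.

(b) Let $\Delta_1,\Delta_2,\ldots$ be the segments from the bottom up, and let
$p_j=\Delta_1+\cdots+\Delta_j$. Then $|p|=\sum_jF_j$ with
$F_j=|p_j|-|p_{j-1}|$. The segments below $\Delta_j$ do not change while
$\Delta_j$ is on the stack. So $F_j$ is fixed before the inputs attached to
$\Delta_j$ are drawn, and $|F_j|\le|\Delta_j|$. Estimate $\ip g{F_j}$ by its
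average on those inputs. The computation in~(a), with $F_j$ in place of
$\Delta_j$ and the single hypothesis $h=1$, bounds the total error by $\alpha$.

(c) Since $m>d$, we may apply Lemma~\ref{lem:deviation} to each part with the
vector $\Phi$ of the pool and $\Omega=\omega$. The total error is at most
$C\Lambda^2\sqrt{\omega/n_0}\,|\theta|_W\le\tau|\theta|_W$.

For the remaining inequality we use the matrix Chernoff bound \citep{Tro12}.
It states that the average of $n$ independent positive semidefinite $r\times r$
matrices, each with mean $\mathrm{Id}$ and norm at most $U$, dominates
$\mathrm{Id}/2$ except with probability $re^{-n/(8U)}$. Let
$\Sigma=\mathrm{Id}+\E\Phi\Phi^\top$. Apply the bound on the base sample to
$\Sigma^{-1/2}(\mathrm{Id}+\Phi\Phi^\top)\Sigma^{-1/2}$, with $U=1+\omega$. The
base sample has $n_0w_i^2=1/n_0$, so $W\succeq\Sigma/2$. Hence
$\|\theta\cdot\Phi\|^2\le\theta^\top\Sigma\theta\le2|\theta|_W^2$.
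\end{proof}

\section{Proof of the deviation bound}\label{app:deviation}

We use symmetrization, the contraction principle, and two inequalities of
Talagrand; see \citet{BLM13} for all four. The first inequality concerns
functions $f$ with $|f|\le U$ and $n\E f^2\le v$. With probability at least
$1-e^{-\Lambda}$, the variable $D=\sup_f|\sum_if(Z_i)-n\E f|$ is at most
$C(\E D+\sqrt{v\Lambda}+U\Lambda)$. The second says that a convex $L$-Lipschitz
function of independent uniform signs is sub-Gaussian about its mean, with
variance proxy $CL^2$.

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
Put $Z=\sqrt\Omega\,b\,\Phi$, so that $|Z|\le\Omega$ and
$n\E|Z|^2\le\Omega^2$. By homogeneity, it suffices to prove
\begin{equation}\label{eq:target}
 \Bigl|\sum_ih(X_i)\,\theta\cdot Z_i-n\E[h\,\theta\cdot Z]\Bigr|
 \le C\Lambda\Omega
 \quad\text{whenever }|\theta|\le1\text{ and }\sum_i(\theta\cdot Z_i)^2\le\Omega .
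\end{equation}
Let $\kappa(t)$ be $t$ clipped to $[-1,1]$, and let $\psi(t)=\min\{t^2,|t|\}$.
The function $\psi$ is $2$-Lipschitz, and it dominates both $\kappa(t)^2$ and
$|t-\kappa(t)|$.

\emph{A deterministic set of directions.} Let
$D_1=\sup_{|\theta|\le1}|\sum_i\psi(\theta\cdot Z_i)-n\E\psi(\theta\cdot Z)|$.
Symmetrization and contraction give
$\E D_1\le C(n\E|Z|^2)^{1/2}\le C\Omega$. The first inequality, with
$U=\Omega$ and $v=\Omega^2$, gives $D_1\le C_1\Lambda\Omega$ with probability
at least $1-e^{-\Lambda}$, for an absolute constant $C_1$. On this event, every
$\theta$ in~\eqref{eq:target} belongs to
\[
 \Theta=\{\theta:|\theta|\le1,\ n\E\psi(\theta\cdot Z)\le(C_1+1)\Lambda\Omega\}.
\]

\emph{The clipped part.} Let
\[
 D_2=\sup_{\theta\in\Theta,\,h\in\cH}
 \Bigl|\sum_ih(X_i)\kappa(\theta\cdot Z_i)-n\E[h\,\kappa(\theta\cdot Z)]\Bigr|.
\]
Symmetrize with signs $\xi_i$, and condition on the sample. The class $\cH$ has
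at most $e^{d\Lambda}$ patterns on it. For each pattern, the function
$\xi\mapsto\sup_{\theta\in\Theta}|\sum_i\xi_ih(X_i)\kappa(\theta\cdot Z_i)|$
has mean at most $2(\sum_i|Z_i|^2)^{1/2}$, by contraction. It is convex and
$L$-Lipschitz, where
\[
 L^2=\sup_{\theta\in\Theta}\sum_i\kappa(\theta\cdot Z_i)^2
 \le(C_1+1)\Lambda\Omega+D_1 .
\]
By the second inequality, maximizing over the patterns adds at most
$CL\sqrt{d\Lambda}$ to the mean. Averaging over the sample and using
$d\le\Omega$ gives
$\E D_2\le C\Omega+C\Lambda\sqrt{d\Omega}\le C\Lambda\Omega$. The first
inequality, with $U=1$ and $v=(C_1+1)\Lambda\Omega$, gives
$D_2\le C\Lambda\Omega$ with probability at least $1-e^{-\Lambda}$.

\emph{Conclusion.} On both events, the left side of~\eqref{eq:target} is at most
\[
 D_2+\sum_i\psi(\theta\cdot Z_i)+n\E\psi(\theta\cdot Z)\le C\Lambda\Omega .
 \qedhere
\]
\end{proof}

\end{document}
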